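# A SHORT PROOF OF THE CONVERGENCE OF VISCOSITY APPROXIMATIONS FOR WEAKLY INWARD NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex set in a uniformly convex Banach space $E$ whose norm is uniformly Gâteaux differentiable. Let $T:C\to E$ be nonexpansive and weakly inward, let $f:C\to C$ be a contraction, and let $x_t\in C$ satisfy $x_t=tf(x_t)+(1-t)Tx_t$ for $0<t<1$. By a theorem of J. S. Jung, if $T$ has a fixed point or $\{x_t\}$ is bounded, then $x_t$ converges strongly, as $t\to0$, to the fixed point of $T$ determined by a variational inequality. We give a short self-contained proof, showing from one contraction estimate that the asymptotic center of the whole curve is its limit. The convergence proof uses no Banach limits, weak compactness, subsequences or duality mapping.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$. We write $\Sigma_C$ for the set of *contractions* $f:C\to C$, that is, the self-mappings with a Lipschitz constant $k\in(0,1)$. A mapping $T:C\to E$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ denotes its set of fixed points. For such $f$ and $T$ and for $t\in(0,1)$, put

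$$T_tx=tf(x)+(1-t)Tx,\qquad x\in C. \tag{1.1}$$

The *viscosity approximations* are the solutions $x_t\in C$ of

$$x_t=tf(x_t)+(1-t)Tx_t. \tag{1.2}$$

For constant $f$ and a self-mapping $T$ of a bounded set $C$, their strong convergence as $t\to0$ is due to Browder [1] and Halpern [4] in Hilbert spaces, and to Reich [12] in uniformly smooth spaces. Takahashi and Ueda [14] worked with uniformly Gâteaux differentiable norms. Nonself-mappings were treated by Xu and Yin [17], Xu [15], and Jung and Kim [6], among others.

Nonconstant $f$ was introduced by Moudafi [11] and studied in uniformly smooth spaces by Xu [16]. For self-mappings, Suzuki [13] reduced this case to the constant one. Morales [10] considered pseudocontractive mappings. Our subject is the main theorem of Jung [5, Theorem 3.1], which concerns weakly inward nonexpansive mappings in a uniformly convex space with a uniformly Gâteaux differentiable norm.

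The usual proof, which descends from [12], has three stages.

1. Fix a sequence $t_n\to0$ and find a fixed point that minimizes an asymptotic distance to $\{x_{t_n}\}$.
2. Use inequalities for the duality mapping to extract a strongly convergent subsequence.
3. Use a variational inequality to show that all subsequential limits agree.

Jung follows this plan with a Banach limit. The simplest version known to us is that of Morales [9], as presented for self-mappings and constant $f$ by Kohlenbach and Sipoş [7, Section 3]. It uses an upper limit in place of the Banach limit and keeps all three stages.

In this paper, the second and third stages are replaced by one estimate. Let $z$ minimize $r(y)=\limsup_{t\to0}\|x_t-y\|$ over $C$, the upper limit being taken along the whole curve. A known argument gives $Tz=z$. With $v=f(z)-z$, the fact that $T_t$ is a contraction then reads

$$\|x_t-(z+tv)\|\le\bigl(1-(1-k)t\bigr)\|x_t-z\|.$$

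So a step $tv$ from $z$ brings us closer to $x_t$. If $r(z)>0$, uniform Gâteaux differentiability lets us replace this step by a step $sv$ independent of $t$, and that step lowers $r$. Hence $r(z)=0$, which is the required convergence.

The idea of minimizing an asymptotic distance and perturbing the minimizer toward the anchor comes from [12] and [9]. Asymptotic centers are due to Edelstein [3]. Passing from $C$ to the inward set at the center is also a known device, which to our knowledge goes back to Lim [8]. Our contribution is Step 3 in the proof of Theorem 3.1, which we have not found in the literature. The known ingredients of that proof are proved here as well.

## 2. Preliminaries

The *modulus of convexity* of $E$ is the nondecreasing function

$$\delta(\varepsilon)=\inf\Bigl\{1-\tfrac12\|x+y\| : \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Bigr\},\qquad 0<\varepsilon\le2.$$

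The space is *uniformly convex* when $\delta$ is positive.

The norm is *uniformly Gâteaux differentiable* if, for every unit vector $y$, the limit

$$\lim_{h\to0}\frac{\|x+hy\|-\|x\|}{h} \tag{2.1}$$

exists uniformly over unit vectors $x$. In that case, for fixed $v\in E$ and $m>0$,

$$\Delta_s(a):=\frac{\|a-sv\|-\|a\|}{s}\quad\text{converges as } s\to0^+,\ \text{uniformly on }\{a:\|a\|\ge m\}. \tag{2.2}$$

This is trivial for $v=0$. Otherwise $\Delta_s(a)$ is $\|v\|$ times the quotient in (2.1), taken with $x=a/\|a\|$, $y=-v/\|v\|$ and $h=s\|v\|/\|a\|\le s\|v\|/m$.

The *duality mapping* $J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$ is needed only because it occurs in the variational inequality. If $j\in J(x)$, then $\|x\|\,\|x+hy\|\ge\|x\|^2+h\langle y,j\rangle$ for all real $h$. Letting $h\to0$ from both sides shows that, for a Gâteaux differentiable norm, $J$ is single-valued and

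$$\langle y,J(x)\rangle=\|x\|\lim_{h\to0^+}\frac{\|x+hy\|-\|x\|}{h},\qquad x,y\in E. \tag{2.3}$$

The *inward set* of $C$ at $x\in C$ is the convex set

$$I_C(x)=\{x+\lambda(y-x):y\in C,\ \lambda\ge0\}.$$

We call $T:C\to E$ *weakly inward* if $Tx\in\overline{I_C(x)}$ for every $x\in C$.

To a bounded family $\{x_t\}_{0<t<1}$ in $E$ we attach the convex 1-Lipschitz function

$$r(y)=\limsup_{t\to0}\|x_t-y\|,\qquad y\in E. \tag{2.4}$$

Our only lemma is the classical existence and uniqueness of the asymptotic center (cf. [3]).

**Lemma 2.1.** *If $E$ is uniformly convex, then $r$ has exactly one minimizer on each nonempty closed convex set $D\subset E$.*

*Proof.* Let $\rho=\inf_D r$. Suppose that $y,y'\in D$ satisfy $\varepsilon=\|y-y'\|>0$ and $r(y),r(y')<R\le\rho+1$. For small $t$, both $x_t-y$ and $x_t-y'$ have norm at most $R$. Hence $\varepsilon\le2R$ and

$$\rho\le r\Bigl(\frac{y+y'}2\Bigr)\le R-R\,\delta\Bigl(\frac{\varepsilon}{R}\Bigr)\le R-\frac\varepsilon2\,\delta\Bigl(\frac{\varepsilon}{\rho+1}\Bigr).$$

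Taking $R=\rho+2/n$ with $n\ge2$, we see that the nested nonempty closed sets $\{y\in D:r(y)\le\rho+1/n\}$ have diameters tending to $0$. By completeness they have exactly one common point. ∎

## 3. Main results

The following statement contains both Theorem 3.1 of [5], which assumes $F(T)\ne\emptyset$, and the version in the abstract of [5], which assumes that $\{x_t\}$ is bounded.

**Theorem 3.1.** *Suppose that $E$ is uniformly convex and that its norm is uniformly Gâteaux differentiable. Let $C\subset E$ be nonempty, closed and convex, let $T:C\to E$ be nonexpansive and weakly inward, and let $f\in\Sigma_C$. For each $t\in(0,1)$, let $x_t\in C$ satisfy (1.2). If $F(T)\neq\emptyset$, or if $\{x_t\}$ is bounded, then the strong limit $Q(f)=\lim_{t\to0}x_t$ exists. It is the unique point of $F(T)$ such that*

$$\langle (I-f)Q(f),\,J(Q(f)-p)\rangle\le0\qquad\text{for all }p\in F(T). \tag{3.1}$$

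*Proof.* Let $k\in(0,1)$ be a Lipschitz constant of $f$ and put $c=1-k$. The mapping $T_t$ is $(1-ct)$-Lipschitz and fixes $x_t$, so

$$\|x_t-T_ty\|\le(1-ct)\|x_t-y\|,\qquad y\in C. \tag{3.2}$$

**Step 1: $\{x_t\}$ is bounded.** If $p\in F(T)$, then $T_tp=p+t(f(p)-p)$, and (3.2) gives $c\|x_t-p\|\le\|f(p)-p\|$.

Under either hypothesis we may therefore define $r$ by (2.4). Let $z$ be its minimizer on $C$, given by Lemma 2.1.

**Step 2: $Tz=z$.** Since $T_ty\to Ty$ as $t\to0$, (3.2) gives

$$r(Ty)\le r(y),\qquad y\in C. \tag{3.3}$$

Let $w=z+\lambda(y-z)$ with $y\in C$ and $\lambda\ge0$. If $\lambda\le1$, then $w\in C$. If $\lambda>1$, then by convexity

$$r(z)\le r(y)\le(1-\lambda^{-1})\,r(z)+\lambda^{-1}r(w).$$

In both cases $r(z)\le r(w)$. Thus $z$ minimizes $r$ on the closed convex set $\overline{I_C(z)}$. This set contains $Tz$, which by (3.3) is also a minimizer. Lemma 2.1 yields $Tz=z$.

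**Step 3: $x_t\to z$.** Put $v=f(z)-z$ and $a_t=x_t-z$. Since $T_tz=z+tv$, inequality (3.2) with $y=z$ says, in the notation of (2.2), that

$$\Delta_t(a_t)\le-c\|a_t\|. \tag{3.4}$$

Suppose that $\rho=r(z)>0$. By (2.2) we can fix $s\in(0,1)$ such that $s\|v\|\le\rho/4$ and

$$\Delta_s(a)\le\Delta_t(a)+c\rho/4\qquad\text{whenever } 0<t\le s,\ \ \|a\|\ge\rho/2. \tag{3.5}$$

Let $0<t\le s$. If $\|a_t\|\ge\rho/2$, then (3.4) and (3.5) give $\Delta_s(a_t)\le-c\rho/4$, that is, $\|a_t-sv\|\le\|a_t\|-sc\rho/4$. If $\|a_t\|<\rho/2$, then $\|a_t-sv\|\le3\rho/4$. Consequently

$$r(z+sv)\le\max\{\rho-sc\rho/4,\ 3\rho/4\}<\rho.$$

This contradicts the choice of $z$, because $z+sv=(1-s)z+sf(z)\in C$. Hence $r(z)=0$, that is, $x_t\to z$.

**Step 4: $z$ is the unique solution of (3.1) in $F(T)$.** Let $p\in F(T)$, $h>0$ and $\lambda=h(1-t)/t$. By (1.2), $h(f(x_t)-x_t)=\lambda(x_t-Tx_t)$. Since $\|Tx_t-p\|\le\|x_t-p\|$, we get

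$$\|x_t-p+h(f(x_t)-x_t)\|=\|(1+\lambda)(x_t-p)-\lambda(Tx_t-p)\|\ge\|x_t-p\|.$$

Letting $t\to0$ gives $\|z-p+hv\|\ge\|z-p\|$ for every $h>0$. By (2.3), $\langle v,J(z-p)\rangle\ge0$, which is (3.1).

If $q\in F(T)$ is also a solution, test the inequality for $z$ at $q$ and the inequality for $q$ at $z$, and add. This gives

$$\|z-q\|^2\le\langle f(z)-f(q),J(z-q)\rangle\le k\|z-q\|^2,$$

so $q=z$. ∎

**Remark 3.1.** (1) The argument in [7, Section 3] uses the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$, the uniform continuity of $J$, the extraction of a subsequence, and a comparison of cluster points. The proof above needs none of these. The variational inequality is derived after convergence and plays no part in proving it.

(2) This saving does not come from uniform convexity. That hypothesis and weak inwardness serve only to produce a fixed point $z$ minimizing $r$ on $C$. Neither is used in Step 1, in (3.3), or in Steps 3 and 4 once such a point is given.

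**Remark 3.2.** As in [5], we assumed that $x_t$ exists. This is automatic. By Caristi [2], a weakly inward mapping with Lipschitz constant less than $1$, from a nonempty closed convex subset of a Banach space into that space, has a unique fixed point. The mapping $T_t$ is weakly inward because the convex set $\overline{I_C(x)}$ contains both $f(x)$ and $Tx$. In particular, taking $C$ bounded recovers [5, Corollary 3.1].

Remark 3.1(2) also yields Jung's theorem on the implicit scheme with a retraction [5, Theorem 3.2]. We do not treat the explicit scheme of [5, Theorem 3.3]. A retraction $P$ of $E$ onto $C$ is *sunny* if $P(Px+\lambda(x-Px))=Px$ for all $x\in E$ and $\lambda\ge0$.

**Theorem 3.2.** *Suppose that $E$ is reflexive and strictly convex and that its norm is uniformly Gâteaux differentiable. Let $P$ be a sunny nonexpansive retraction of $E$ onto a nonempty closed convex set $C$. Let $T:C\to E$ be nonexpansive and weakly inward with $F(T)\ne\emptyset$, and let $f\in\Sigma_C$. Then the points $x_t\in C$ defined by $x_t=tf(x_t)+(1-t)PTx_t$ converge strongly, as $t\to0$, to the unique solution of (3.1) in $F(T)$.*

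*Proof.* The mapping $S=PT:C\to C$ is nonexpansive, so $x_t$ exists by the contraction principle. Clearly $F(T)\subset F(S)$. Conversely, let $Sq=q$, and let $w=q+\lambda(y-q)$ with $y\in C$ and $\lambda>0$. Since $P$ is sunny and nonexpansive,

$$\|w-q\|=\lambda\bigl\|Py-P\bigl(q+\lambda^{-1}(Tq-q)\bigr)\bigr\|\le\|w-Tq\|.$$

By weak inwardness we may let $w\to Tq$, which gives $Tq=q$. Thus $F(S)=F(T)$.

Fix $p\in F(S)$. Step 1, applied to $S$, shows that $\{x_t\}$ is bounded. The function $r$ is continuous, convex and coercive, so by reflexivity its minimizers on $C$ form a nonempty closed convex set $M$. By (3.3) for $S$, we have $S(M)\subset M$.

As in [5], let $z$ be the point of $M$ nearest to $p$. It exists and is unique by reflexivity and strict convexity. From $\|Sz-p\|\le\|z-p\|$ we obtain $Sz=z$. Steps 3 and 4, applied to $S$, finish the proof. ∎
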